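\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Rfn}{\mathrm{Rfn}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\NImp}{\mathrm{NImp}}

\begin{document}

\title{Fixed Points of Implicit Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a Cook--Reckhow proof system. A proof in Kraj\'{\i}\v{c}ek's implicit system $iP$ consists of a circuit describing the verification of a possibly exponentially long $P$-proof, and a $P$-proof that the description is correct. The map $P\mapsto iP$ has been a candidate for a jump operator, an effective way of making every proof system strictly stronger. We show unconditionally that it is not one: every proof system is p-simulated by a proof system $P$ with $iP\equiv_p P$.

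We also find fixed points among the systems $EF+A$, where $A$ is a uniform reflection schema. If some keyless hash function is collision resistant against uniform subexponential time, then arbitrarily strong systems of this form simulate, though not necessarily p-simulate, their implicit versions. With Frege in place of $EF$ we obtain p-equivalence, assuming that $E$ requires exponential space almost everywhere. For narrow implicit proofs we obtain p-equivalence without assumptions.
\end{abstract}

\section{Introduction}

Whether there is an optimal propositional proof system has been open since the work of Kraj\'{\i}\v{c}ek and Pudl\'ak \cite{KP}. The expected answer is negative. The most direct way to confirm it would be to exhibit a computable \emph{jump operator}, that is, an algorithm which turns the program of any proof system $P$ into the program of a proof system that $P$ does not simulate. Only a few candidates have been proposed; see Khaniki \cite{Kha} and Egidy \cite{Egi}.

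One of them is the implicit construction of Kraj\'{\i}\v{c}ek \cite{Kra04}. A $[P,Q]$-proof of a formula $\tau$ consists of a circuit $\beta$, which describes a possibly exponentially long computation verifying a $Q$-proof of $\tau$, and a $P$-proof $\alpha$ that $\beta$ does so correctly. The candidate jump of $P$ is $iP:=[P,P]$.

The construction does well on familiar systems. Wang \cite{Wang} proved that succinct tree-like resolution refutations, certified in resolution $R$, already have the strength of Extended Frege, and that $[EF,P]\le_p[R,P]$ for all $P$. He suggested that comparing $iEF$ with $EF$ would shed light on optimal proof systems. Pudl\'ak and Thapen \cite{PT} and Fleming, Grosser, Pitassi and Robere \cite{FGPR} identified implicit dag-like resolution with the quantified calculus $G_1$, and \cite{PT} shows that a narrow variant of the construction takes $G_i$ to $G_{i+1}$ for $i\ge1$. Moreover $iEF$ corresponds to the theory $V^1_2$ \cite{Kra04}, which by a G\"odel-type argument is not $\Pi^b_1$-conservative over $S^1_2$ \cite{Kra90}. One might therefore hope that diagonalization, helped by a suitable hardness assumption, gives $iP\not\le P$ for all sufficiently strong $P$.

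In this paper we show that this conclusion is false. Theorem \ref{t_fix} states, without any assumption, that every proof system is p-simulated by some $P$ with $iP\equiv_pP$. The system $P$ is a specially designed machine, and we do not claim that it is closed under modus ponens. We therefore turn to Extended Frege with an added uniform reflection schema, checked by its ordinary verifier. Theorem \ref{t_main} gives arbitrarily strong systems of this form which simulate their implicit versions. It assumes that some set in polynomial time has members of all large lengths which take time $2^{N^{\Omega(1)}}$ to find; collisions of a subexponentially secure keyless hash function are an example. This simulation bounds proof lengths but is not claimed to be efficient. We get p-equivalence for narrow implicit proofs unconditionally (Theorem \ref{t_narrow}), and for extensions of Frege under a space lower bound for $E$ (Theorem \ref{t_frege}). Under the assumption of Theorem \ref{t_main}, every sufficiently strong true finitely axiomatized theory of arithmetic, viewed as a proof system, is equivalent to a fixed point (Theorem \ref{t_theory}).

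We do not decide whether $EF$ itself simulates $iEF$. Under its assumption, Theorem \ref{t_main} shows that a separation must use a property of $EF$ which can be lost by adding a true reflection schema. We also make no claim about $i(iP)$ or about other candidate jump operators.

The closest earlier result known to us is quoted in \cite[Section 1]{PT}: under an almost-everywhere circuit lower bound for $E$, there are p-equivalent systems whose implicit versions are not p-equivalent. Thus $iP$ depends on how $P$ is presented, and our constructions exploit this dependence. Theorem \ref{t_fix}, however, needs no lower bound. In Theorem \ref{t_main} the axioms are uniform and the described proof can carry out exponential time computations through extension variables, so a hard function in $E$ does not restrain it. Our use of the recursion theorem resembles Egidy's construction of an oracle with no computable jump operators \cite{Egi}. Inspecting short inputs before acting on a long one is the looking-back technique of Ladner \cite{Lad}. In a related spirit, Hrube\v{s} \cite[Theorem 3.4]{Pud17} and Freund and Pakhomov \cite{FP} found proper extensions of theories whose finite consistency statements have short proofs in the original theory.

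Section \ref{s_pre} fixes notation and lists the properties of implicit proofs that we use. Section \ref{s_fix} contains the unconditional fixed point, and Section \ref{s_ef} treats extensions of Extended Frege. Section \ref{s_gen} applies the same construction to narrow implicit proofs, Frege systems and theories.

\section{Preliminaries}
\label{s_pre}

Formulas, circuits and proofs are coded by binary strings. Tuples $\langle\cdot\rangle$ can be formed and taken apart in logarithmic space, and a tuple is longer than each of its components. Machines are deterministic Turing machines, and we identify a machine with its program.

A \emph{candidate} is a polynomial time machine $P$ that outputs a propositional formula on every input. Ill-formed inputs are mapped to a fixed tautology $\top$. If $P(\pi)=\tau$ we call $\pi$ a $P$-proof of $\tau$, and we call it \emph{bad} if $\tau$ is not a tautology. A \emph{proof system} \cite{CR} is a candidate which has no bad proofs and proves every tautology.

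We write $Q\le P$, and say that $P$ simulates $Q$, if for every $Q$-proof there is an at most polynomially longer $P$-proof of the same formula. We write $Q\le_pP$ if such a proof can be computed in polynomial time. The associated equivalences are $\equiv$ and $\equiv_p$. Resolution, Frege and Extended Frege are denoted by $R$, $F$ and $EF$.

We follow the definition of implicit proofs in \cite[Section 5]{Wang}. A circuit $\beta$ with $2m$ inputs describes a $2^m\times2^m$ table whose rows are meant to be successive configurations of a machine $Q$. Let $\inp(\beta)$ be the binary string written at the beginning of the first row. The formula $\Corr_Q(\tau,\beta)$ states that the table is everywhere locally consistent with being a halting computation of $Q$ with output $\tau$. It is the negation of the set of clauses called ${\mathcal C}_Q(\tau,\beta)$ in \cite{Wang}. Only the following properties of the encoding matter.

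\begin{enumerate}[(C1)]
\item The formula $\Corr_Q(\tau,\beta)$ is computable in polynomial time from $Q$, $\tau$ and $\beta$, without running $Q$. It spells out $\tau$ bit by bit and is longer than $\tau$.
\item If $\Corr_Q(\tau,\beta)$ is a tautology, then $Q(\inp(\beta))=\tau$.
\item We have $|\inp(\beta)|\le2^{|\beta|}$. Each tape symbol of the first row can be computed from $\beta$ and its position in polynomial time, by an algorithm independent of $Q$.
\item For a fixed candidate $Q$, from a $Q$-proof of $\tau$ one can compute in polynomial time a circuit $\beta$ and an $R$-proof of $\Corr_Q(\tau,\beta)$.
\end{enumerate}

For (C4), let $\beta$ be a look-up table for the computation. The formula then has logarithmically many address variables, and resolution can branch on them and evaluate all gates.

\begin{defi}[Kraj\'{\i}\v{c}ek \cite{Kra04}]
Let $P$ and $Q$ be candidates. The candidate $[P,Q]$ maps $\langle\tau,\alpha,\beta\rangle$ to $\tau$ if $P(\alpha)=\Corr_Q(\tau,\beta)$, and to $\top$ otherwise. We put $iP:=[P,P]$.
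\end{defi}

If $R\le_pS\le_pP$, then (C4) and translation of $\alpha$ give
\begin{equation}
\label{e_chain}
P\le_p[R,P]\le_p[S,P]\le_p iP .
\end{equation}

We use Kleene's recursion theorem in the following form. For every algorithm $D(e,x)$ there is a machine $e$ which, on input $x$, writes down its own program and then computes $D(e,x)$. Its running time is polynomial in $|x|$ and the running time of $D(e,x)$.

\section{An Unconditional Fixed Point}
\label{s_fix}

The obvious attempt is to define $P$, by the recursion theorem, so that it accepts every $iP$-proof. This gives no reason for $P$ to be sound, since a proof might describe itself. We allow a proof to describe only \emph{longer} proofs. Nothing is lost, because a described proof which is not longer can simply be written out. A bad proof now gives rise to an infinite ascending sequence of bad proofs, and looking back rules this out.

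\begin{thm}
\label{t_fix}
For every proof system $Q$ there is a proof system $P$ such that $Q\le_pP$ and $iP\equiv_pP$.
\end{thm}

\begin{proof}
Replacing $Q$ by a stronger system, we may assume $R\le_pQ$. Define $D(e,\pi)$ by recursion on $n=|\pi|$. If $\pi=0\rho$, output $Q(\rho)$. If $\pi=1\langle\tau,\alpha,\beta\rangle$, output $\tau$ provided that the following tests succeed:
\begin{enumerate}[(a)]
\item $D(e,\alpha)=\Corr_e(\tau,\beta)$;
\item $|\inp(\beta)|>n$;
\item $D(e,\sigma)$ is a tautology for every $\sigma$ which begins with $1$ and has length at most $\log_2n$.
\end{enumerate}
In all other cases output $\top$. The program $e$ is used only as data. Let $P$ be the machine given by the recursion theorem, so that $P(\pi)=D(P,\pi)$.

\emph{Running time.} Test (b) inspects $n+1$ cells of the table. In (c) there are at most $n$ strings $\sigma$. Each $D(e,\sigma)$ is $\top$ or a component of $\sigma$, so its truth table has size $O(n)$. Hence, for fixed $e$, the maximal cost $T(n)$ of $D$ on inputs of length at most $n$ satisfies
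\[
T(n)\le T(n-1)+n\,T(\lfloor\log_2n\rfloor)+q(n)
\]
for a polynomial $q$. Choose $d\ge3$ and $n_0\ge2$ such that $n(\log_2n)^d+q(n)\le n^{d-1}$ for $n\ge n_0$. Choose $C\ge1$ such that $T(n)\le Cn^d$ for $1\le n\le n_0$. By induction, for $n>n_0$,
\[
T(n)\le C(n-1)^d+Cn^{d-1}\le Cn^d .
\]
So $P$ is a candidate. The map $\rho\mapsto0\rho$ shows that $Q\le_pP$, and in particular $P$ proves every tautology.

\emph{Soundness.} A bad $P$-proof must begin with $1$ and pass all three tests. Suppose that $\sigma$ is bad. Then test (c) fails whenever $n\ge2^{|\sigma|}$, so there are only finitely many bad proofs. Among them choose $\pi=1\langle\tau,\alpha,\beta\rangle$ with $|\tau|$ maximal and, subject to this, with $|\pi|$ maximal.

By (a), $\alpha$ is a $P$-proof of $\Corr_P(\tau,\beta)$. This formula is longer than $\tau$ by (C1), so $\alpha$ is not bad and the formula is a tautology. By (C2), $\inp(\beta)$ is a $P$-proof of $\tau$. It is therefore bad, and by (b) it is longer than $\pi$. This contradicts the choice of $\pi$. Thus $P$ is a proof system.

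\emph{Simulation.} Let $\langle\tau,\alpha,\beta\rangle$ satisfy $P(\alpha)=\Corr_P(\tau,\beta)$, and put $\pi=1\langle\tau,\alpha,\beta\rangle$. Then $\pi$ passes (a), and it passes (c) because $P$ is sound. If it also passes (b), it is a $P$-proof of $\tau$. Otherwise $|\inp(\beta)|\le|\pi|$, so we can write out $\inp(\beta)$ in polynomial time. By soundness and (C2) this string is a $P$-proof of $\tau$. All other inputs of $iP$ are mapped to a fixed proof of $\top$. Hence $iP\le_pP$, and the converse is \eqref{e_chain}.
\end{proof}

Taking $Q$ to p-simulate $EF$ and applying \eqref{e_chain}, we obtain the following.

\begin{cor}
None of the maps $P\mapsto[R,P]$, $P\mapsto[EF,P]$ and $P\mapsto iP$ is a jump operator. This remains so when they are restricted to the systems that p-simulate any given proof system.
\end{cor}

\section{Extensions of Extended Frege}
\label{s_ef}

Test (b) is of no use for systems with inference rules, where a long proof may invoke short and long axioms together. We shall instead make an axiom applicable only to someone who can supply a string which is hard to find. An explicit proof can contain such a string, while a short implicit proof cannot generate it.

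In this section $M$ is an arbitrary machine, whose intended inputs are triples $z=\langle\tau,\rho,w\rangle$ with $\tau$ a formula. Such a triple is a \emph{bad input} of $M$ if $M$ accepts it and $\tau$ is not a tautology. We call $M$ \emph{sound} if it has no bad inputs. The next definition is the usual propositional translation of the statement that $M$ is sound, as in \cite{KP}.

\begin{defi}
For $k,t\ge1$ consider the standard circuit which, on input $z\in\{0,1\}^k$, checks that $z$ is a triple $\langle\tau,\rho,w\rangle$ accepted by $M$ within $t$ steps, and computes a table of the distinct subformulas of $\tau$. Put
\[
\Rfn_M^{k,t}(z,u,v):=\neg\bigl(\mathrm{Acc}(z,u)\wedge\mathrm{Val}(u,v)\bigr).
\]
Here $\mathrm{Acc}$ says that $u$ lists the values of all nodes of the circuit on input $z$ and that the check succeeds. The formula $\mathrm{Val}$ is the conjunction of the implications ``if entry $j$ of the table is the disjunction of entries $l$ and $l'$, then $v_j\equiv v_l\vee v_{l'}$'', their analogues for the other connectives, and ``if entry $j$ is $\tau$, then $\neg v_j$''.

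The \emph{reflection schema} $A_M$ consists of all substitution instances of the formulas $\Rfn_M^{k,t}$. The systems $F+A_M$ and $EF+A_M$ have these as additional axioms.
\end{defi}

Proofs are annotated in the usual way. In particular, a line from $A_M$ comes with $1^k$, $1^t$ and the list of substituted formulas. For every $M$, halting or not, proofs can then be checked in polynomial time. We fix any verifiers for $F+A_M$ and $EF+A_M$ whose programs are computable from $M$, and regard these systems as candidates. The choice of verifiers plays no further role.

\begin{lem}
\label{l_use}
Fix $M$. If $M$ accepts $z=\langle\tau,\rho,w\rangle$ in $t$ steps, then an $(F+A_M)$-proof of $\tau$ can be computed from $z$ in time polynomial in $|z|+t$.
\end{lem}

\begin{proof}
In $\Rfn_M^{|z|,t}$ substitute the actual bits for $z$ and $u$. Substitute the $j$th subformula of $\tau$ for $v_j$, or a constant if entry $j$ is unused. Then $\mathrm{Acc}$ becomes a true formula without variables. Each implication in $\mathrm{Val}$ gets a false premise without variables, or a conclusion $\varphi\equiv\varphi$, or the conclusion $\neg\tau$. So $\neg\tau\to\mathrm{Acc}\wedge\mathrm{Val}$ has a short Frege proof, and $\tau$ follows from the axiom.
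\end{proof}

Let $\pi$ be an $(EF+A_M)$-proof of $\tau$, and let $a$ be an assignment to the variables of $\tau$. Give the remaining non-extension variables the value $0$, and evaluate the extension variables according to their definitions. For each instance of some $\Rfn_M^{k,t}$ used as an axiom in $\pi$, the values of the formulas substituted for $z_1,\dots,z_k$ form a string of length $k<|\pi|$. We call these strings the \emph{queries of $\pi$ at $a$}. They can be computed from $\pi$ and $a$ in polynomial time by an algorithm which does not depend on $M$. On ill-formed inputs this algorithm may return anything within the same time bound.

\begin{lem}
\label{l_query}
If $\pi$ is an $(EF+A_M)$-proof of $\tau$ and $a$ falsifies $\tau$, then some query of $\pi$ at $a$ is a bad input of $M$. In particular, if $M$ is sound then $F+A_M$ and $EF+A_M$ are proof systems.
\end{lem}

\begin{proof}
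The extended assignment satisfies the extension axioms and falsifies the last line. Frege rules preserve truth, so some axiom from $A_M$ is false. The corresponding values of $z,u,v$ satisfy $\mathrm{Acc}\wedge\mathrm{Val}$. Hence $M$ accepts $z$, and $v$ gives an assignment falsifying the first component of $z$.
\end{proof}

We can now state the hardness assumption.

\begin{defi}
A \emph{key set} is a set $W$ of strings which is decidable in polynomial time and has a member of every sufficiently large length. It is \emph{hard} if there is $\varepsilon>0$ such that every deterministic algorithm running in time $O(2^{N^\varepsilon})$ on input $1^N$ outputs an $N$-bit member of $W$ for only finitely many $N$.
\end{defi}

For example, let $h$ be a polynomial time function with $|h(x)|<|x|$ for nonempty $x$. Suppose that, for some $\delta>0$, every algorithm running in time $O(2^{k^\delta})$ on input $1^k$ finds a collision of two $k$-bit strings for only finitely many $k$. Then the strings $xx'b$ with $|x|=|x'|$, $x\ne x'$, $h(x)=h(x')$ and $|b|\le1$ form a hard key set, with $\varepsilon=\delta/2$. Such keyless hash functions, and sets whose members are hard to find uniformly, were used in cryptography by Barak and Pass \cite{BP}.

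\begin{defi}
An \emph{effective family} assigns to every machine $M$ a candidate $J_M$ whose program is computable from $M$. A key set $W$ \emph{blocks} the family if there is a nondecreasing polynomial $p$ with the following property. For all $M$ and $n$, if $J_M$ has a bad proof of length $n$, then $M$ has a bad input $\langle\tau,\rho,w\rangle$ in which $w\notin W$ or $|w|<p(n)$.
\end{defi}

It is important that $p$ does not depend on $M$.

\begin{lem}
\label{l_block}
Every hard key set blocks the family $J_M=i(EF+A_M)$.
\end{lem}

\begin{proof}
Let $W$ be hard with constant $\varepsilon$, and fix an integer $c>1/\varepsilon$. Consider the following algorithm $B$. On input $1^N$ it goes through all triples $\langle\tau,\alpha,\beta\rangle$ of length at most $N^{1/c}$ and all assignments $a$ to the variables of $\tau$. It writes out $\inp(\beta)$ and computes its queries at $a$. If some query is a triple whose last component is an $N$-bit member of $W$, then $B$ outputs this member and \emph{succeeds}.

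By (C3) the running time is $2^{O(N^{1/c})}N^{O(1)}=O(2^{N^\varepsilon})$. So there is $N_0$ such that $B$ succeeds for no $N\ge N_0$. Put $p(n)=n^c+N_0$. Neither $B$ nor $p$ refers to $M$.

Now let $P=EF+A_M$, and let $\langle\tau,\alpha,\beta\rangle$ be a bad $iP$-proof of length $n$. If $\Corr_P(\tau,\beta)$ is not a tautology, apply Lemma \ref{l_query} to $\alpha$. This gives a bad input of total length less than $n\le p(n)$, as required.

Otherwise $\inp(\beta)$ is a $P$-proof of $\tau$ by (C2). Let $a$ falsify $\tau$. By Lemma \ref{l_query} some query $\langle\tau',\rho,w\rangle$ of $\inp(\beta)$ at $a$ is a bad input of $M$. Suppose that $w\in W$ and $N:=|w|\ge p(n)$. Then $n\le N^{1/c}$, so $B$ succeeds on $1^N$. This is impossible because $N\ge N_0$.
\end{proof}

The next lemma supplies the self-reference.

\begin{lem}
\label{l_close}
Suppose that a key set $W$ blocks an effective family $J$. For every proof system $Q$ there is a sound polynomial time machine $M$ such that
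\[
Q\le_pF+A_M\qquad\text{and}\qquad J_M\le F+A_M .
\]
If an $N$-bit member of $W$ can be computed from $1^N$ in polynomial time for all large $N$, then $J_M\le_pF+A_M$.
\end{lem}

\begin{proof}
Let $p$ be the blocking polynomial. By the recursion theorem there is a machine $M$ which accepts $\langle\tau,\rho,w\rangle$ if and only if
\begin{enumerate}[(i)]
\item $Q(\rho)=\tau$, or
\item $J_M(\rho)=\tau$, $w\in W$ and $|w|\ge p(|\rho|)$.
\end{enumerate}
Computing the program of $J_M$ takes a number of steps independent of the input, and $J_M$ runs in polynomial time whatever $M$ is. So $M$ runs in polynomial time.

Suppose that $J_M$ has a bad proof, and let $n$ be the least length of one. Let $\langle\tau,\rho,w\rangle$ be any bad input of $M$. As $Q$ is sound, it is accepted by (ii). Then $\rho$ is a bad $J_M$-proof, so $|\rho|\ge n$, and therefore $w\in W$ and $|w|\ge p(n)$. This holds for every bad input, contrary to the blocking property. Hence $J_M$ has no bad proofs, and $M$ is sound.

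Lemma \ref{l_use} and (i) give $Q\le_pF+A_M$. Let $W$ have members of all lengths from $N_1$ on. Given a $J_M$-proof $\rho$ of $\tau$, choose $w\in W$ of length $p(|\rho|)+N_1$. Then $M$ accepts $\langle\tau,\rho,w\rangle$, and Lemma \ref{l_use} gives a proof of $\tau$ of length polynomial in $|\rho|$. Every step except the choice of $w$ takes polynomial time.
\end{proof}

\begin{thm}
\label{t_main}
Assume that a hard key set exists. Then for every proof system $Q$ there is a sound polynomial time machine $M$ such that $P=EF+A_M$ satisfies $Q\le_pP$ and $iP\equiv P$.
\end{thm}

\begin{proof}
Apply Lemma \ref{l_close} to the family of Lemma \ref{l_block}. By Lemma \ref{l_query}, $P$ is a proof system. Every $(F+A_M)$-proof is a $P$-proof, so $Q\le_pP$ and $iP\le P$. Finally $P\le_piP$ by \eqref{e_chain}.
\end{proof}

\section{Further Applications of the Construction}
\label{s_gen}

Lemma \ref{l_close} applies to any effective family that is blocked by a key set. When the described proofs can compute less, easier key sets suffice and the simulation becomes efficient.

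We begin with \emph{narrow} implicit proofs \cite{Kra04,PT}. Here $\beta$ maps a line number to an entire line of the described proof, and $\alpha$ is a $P$-proof that these lines form a $P$-proof of $\tau$. Each line is thus shorter than $\langle\tau,\alpha,\beta\rangle$. Call the resulting system $\NImp(P)$. For $EF$ itself narrowness is no restriction \cite{Kra04}, but for $EF+A_M$ it excludes long instances of the schema.

\begin{thm}
\label{t_narrow}
For every proof system $Q$ there is a sound polynomial time machine $M$ such that $P=EF+A_M$ satisfies $Q\le_pP$ and $\NImp(P)\equiv_pP$.
\end{thm}

\begin{proof}
Consider a bad $\NImp(EF+A_M)$-proof of length $n$. Either $\alpha$ or the described proof is a bad $(EF+A_M)$-proof, and in both cases all its lines are shorter than $n$. Every $z_j$ occurs in $\Rfn_M^{k,t}$, so a query is no longer than the line it comes from. By Lemma \ref{l_query}, $M$ has a bad input shorter than $n$. Hence $W=\{0\}^*$ blocks the family, with $p(n)=n$, and Lemma \ref{l_close} gives $Q\le_pP$ and $\NImp(P)\le_pP$. The converse simulation uses a look-up table, as in (C4).
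\end{proof}

We return to unrestricted implicit proofs. Without extension variables, queries can be computed in small space, so keys need only be hard for small space. Let $E=\mathrm{DTIME}(2^{O(m)})$. We say that $E$ \emph{requires exponential space almost everywhere} if there are $L\in E$ and $\delta>0$ such that every algorithm using space $O(2^{\delta m})$ errs about $L$ on some $m$-bit input, for all but finitely many $m$.

\begin{thm}
\label{t_frege}
Assume that $E$ requires exponential space almost everywhere. Then for every proof system $Q$ there is a sound polynomial time machine $M$ such that $P=F+A_M$ satisfies $Q\le_pP$ and
\[
iP\equiv_pP\equiv_pEF+A_M .
\]
\end{thm}

\begin{proof}
Take $L$ and $\delta$ as above, and a machine deciding $L$ in time $2^{O(m)}$. Choose an integer $d$ such that, for large $m$, its computation tables on all $m$-bit inputs, written in a common fixed format, together occupy at most $2^{dm}$ bits. For $2^{dm}\le N<2^{d(m+1)}$ let $w_N$ be the concatenation of these tables, padded with zeros to length $N$. The set $W$ of all $w_N$ is a key set, and $w_N$ is computable from $1^N$ in polynomial time. Since tables can be checked locally, $W$ is decidable in logarithmic space.

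We show that $W$ blocks the family $i(F+A_M)$. Boolean formulas can be evaluated in logarithmic space \cite{Lyn}, so the queries of a proof without extension variables are computable in logarithmic space. Use this procedure in the algorithm $B$ of Lemma \ref{l_block}. Instead of storing $\inp(\beta)$ and its queries, recompute their bits when they are needed. Positions in these strings have $O(N^{1/c})$ bits. By (C3), $B$ now runs in space $O(N^{b/c})$, where $b\ge1$ does not depend on $c$. Fix an integer $c\ge db/\delta$.

Suppose that $B$ succeeds for infinitely many $N$. On an $m$-bit input $x$, simulate $B$ for all $N$ with $2^{dm}\le N<2^{d(m+1)}$. If it succeeds, read the answer from the table for $x$ in its output; if it never does, reject. This uses space $O(2^{\delta m})$ and is correct on all inputs of infinitely many lengths, contrary to the assumption. So $B$ succeeds for no $N$ beyond some $N_0$. The last two paragraphs of the proof of Lemma \ref{l_block} now apply with $F$ in place of $EF$ and $p(n)=n^c+N_0$.

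Let $J_M$ treat an input $0\rho$ as the $i(F+A_M)$-proof $\rho$, and $1\rho$ as the $(EF+A_M)$-proof $\rho$. By Lemma \ref{l_query}, a bad proof of the second kind yields a bad input of $M$ shorter than itself. So $W$ blocks $J$ as well. Lemma \ref{l_close} gives $M$ for which $P$ p-simulates $Q$, $iP$ and $EF+A_M$. The remaining simulations are \eqref{e_chain} and the inclusion of $F$ in $EF$.
\end{proof}

Finally, we show that fixed points also occur in the equivalence classes of naturally defined systems. For a true finitely axiomatized theory $T\supseteq I\Sigma_1$ in the language of arithmetic, let $Q_T$ be the proof system in which a proof of $\tau$ is a $T$-proof of the sentence ``$\tau$ is a tautology'' \cite{KP}.

Pudl\'ak proved that such a theory has proofs of length $m^{O(1)}$ of the sentences ``there is no $T$-proof of contradiction of length at most $m$''; see \cite{Pud86} and \cite[Theorem 3.1]{Pud17}. Provably in $T$, a bad $Q_T$-proof can be extended to a polynomially longer proof of contradiction by evaluating a falsifying assignment. Hence $T$ also has proofs of length $m^{O(1)}$ of the sentences
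\[
\mathrm{Snd}(m):\quad\text{$Q_T$ has no bad proof of length at most $m$.}
\]

\begin{thm}
\label{t_theory}
Assume that a hard key set exists. There is a true arithmetical sentence $H$ such that, for every true finitely axiomatized theory $T\supseteq I\Sigma_1+H$ in the language of arithmetic, some proof system $P=EF+A_M$ satisfies $Q_T\equiv P\equiv iP$.
\end{thm}

\begin{proof}
Let $W$ be a hard key set and $p$ the polynomial from Lemma \ref{l_block}. Let $H$ state that $W$ blocks the family $i(EF+A_M)$ with polynomial $p$. This sentence quantifies over all $M$ and does not depend on $T$.

Given $T$, let $M$ be the straightforward machine which accepts $\langle\tau,\rho,w\rangle$ if and only if $Q_T(\rho)=\tau$, $w\in W$ and $|w|\ge|\rho|$. It is sound, and Lemma \ref{l_use} gives $Q_T\le P$.

Argue in $T$. If $iP$ has a bad proof of length $n$, then by $H$ and the definition of $M$ there is a bad input $\langle\tau,\rho,w\rangle$ with $|\rho|\le|w|<p(n)$. Here $\rho$ is a bad $Q_T$-proof. So $T$ proves that, for all $n$, $\mathrm{Snd}(p(n))$ implies that $iP$ has no bad proof of length $n$.

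Now take an $iP$-proof of $\tau$ of length $n$. By verifying a polynomial time computation, $T$ shows in length $n^{O(1)}$ that it is such a proof. It also proves $\mathrm{Snd}(p(n))$ in length $n^{O(1)}$, and concludes that $\tau$ is a tautology. Therefore $iP\le Q_T\le P\le_piP$.
\end{proof}

We do not know whether the hardness assumptions in Theorems \ref{t_main}, \ref{t_frege} and \ref{t_theory} can be removed.

\begin{thebibliography}{99}

\bibitem{BP}
Boaz Barak and Rafael Pass.
\newblock On the possibility of one-message weak zero-knowledge.
\newblock In {\em Theory of Cryptography (TCC 2004)}, LNCS 2951, pages 121--132, 2004.

\bibitem{CR}
Stephen~A. Cook and Robert~A. Reckhow.
\newblock The relative efficiency of propositional proof systems.
\newblock {\em J. Symbolic Logic}, 44(1):36--50, 1979.

\bibitem{Egi}
Fabian Egidy.
\newblock Recursive jump operators and optimal proof systems.
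\newblock In {\em ICALP 2026}, LIPIcs 374, article 88, 2026. arXiv:2606.01242.

\bibitem{FGPR}
Noah Fleming, Stefan Grosser, Toniann Pitassi, and Robert Robere.
\newblock Provable reductions in TFNP.
\newblock arXiv:2606.27931, 2026.

\bibitem{FP}
Anton Freund and Fedor Pakhomov.
\newblock Short proofs for slow consistency.
\newblock {\em Notre Dame J. Form. Log.}, 61(1):31--49, 2020.

\bibitem{Kha}
Erfan Khaniki.
\newblock Jump operators, interactive proofs and proof complexity generators.
\newblock In {\em 65th IEEE Symposium on Foundations of Computer Science}, 2024.

\bibitem{Kra90}
Jan Kraj\'{\i}\v{c}ek.
\newblock Exponentiation and second-order bounded arithmetic.
\newblock {\em Ann. Pure Appl. Logic}, 48(3):261--276, 1990.

\bibitem{Kra04}
Jan Kraj\'{\i}\v{c}ek.
\newblock Implicit proofs.
\newblock {\em J. Symbolic Logic}, 69(2):387--397, 2004.

\bibitem{KP}
Jan Kraj\'{\i}\v{c}ek and Pavel Pudl\'ak.
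\newblock Propositional proof systems, the consistency of first order theories and the complexity of computations.
\newblock {\em J. Symbolic Logic}, 54(3):1063--1079, 1989.

\bibitem{Lad}
Richard~E. Ladner.
\newblock On the structure of polynomial time reducibility.
\newblock {\em J. ACM}, 22(1):155--171, 1975.

\bibitem{Lyn}
Nancy Lynch.
\newblock Log space recognition and translation of parenthesis languages.
\newblock {\em J. ACM}, 24(4):583--590, 1977.

\bibitem{Pud86}
Pavel Pudl\'ak.
\newblock On the length of proofs of finitistic consistency statements in first order theories.
\newblock In {\em Logic Colloquium '84}, pages 165--196. North-Holland, 1986.

\bibitem{Pud17}
Pavel Pudl\'ak.
\newblock Incompleteness in the finite domain.
\newblock {\em Bull. Symb. Log.}, 23(4):405--441, 2017. arXiv:1601.01487.

\bibitem{PT}
Pavel Pudl\'ak and Neil Thapen.
\newblock Quantified propositional calculi and narrow implicit proofs.
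\newblock arXiv:2606.10535, 2026.

\bibitem{Wang}
Zi~Chao Wang.
\newblock Implicit resolution.
\newblock {\em Log. Methods Comput. Sci.}, 9(4:7):1--10, 2013.

\end{thebibliography}

\end{document}
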